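\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Finite Termination for Quasimonotone Problems]
{Weak Sharp Solutions and Finite Termination for Quasimonotone
Variational Inequalities in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Quasimonotone variational inequalities; Weak sharpness; Finite termination;
Fej\'er monotonicity; Proximal point method; Extragradient method; Gradient projection method.}
\subjclass[2020]{49J40; 47J20; 65K15; 90C33}

\begin{abstract}
Finite termination theorems for weakly sharp variational inequalities in Hilbert spaces
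usually assume that the mapping is monotone or that the iterates converge strongly.
We remove both assumptions. For a continuous quasimonotone mapping, we prove that every
sequence satisfying a Fej\'er-type inequality converges strongly, and that it terminates
exactly when its projected residual tends to zero. A local form of weak sharpness is
necessary and sufficient for this criterion. For arbitrary sequences we give a criterion
in terms of a relative residual. We deduce finite termination of the proximal point,
extragradient and gradient projection methods without Lipschitz or weak continuity.
For Lipschitz mappings we determine, up to an absolute factor, the constant step sizes
for which the gradient projection method is guaranteed to terminate.
\end{abstract}

\maketitle

\section{Introduction}

Burke and Ferris \cite{BF} showed that weak sharpness of the set of minimizers forces
optimization methods to stop after finitely many steps. Marcotte and Zhu \cite{MZ}
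developed the corresponding theory for variational inequalities, and further
characterizations of weak sharpness can be found in \cite{AAN,LW,Wu}. The basic
termination criterion says that a feasible sequence eventually consists of solutions if
and only if its projected residual tends to zero. It has been proved under two kinds of
hypotheses. In \cite{MZ,XZ,ZW} the sequence is assumed to converge strongly. In
\cite{AAN,MX13} the mapping is assumed to be monotone, and under this assumption
Al-Homidan, Ansari and Nguyen \cite[Theorem 4.2]{AAN} dispensed with any convergence
hypothesis. Proximal, projection and extragradient-type methods are treated in
\cite{AAN,MX14,TVV}. In $\R^n$, Wang, Zhao, Song and Hu \cite{WZSH} replaced
monotonicity by an asymptotic inequality imposed along the sequence. For quasimonotone
mappings in infinite dimensions, even convergence of the usual methods is commonly derived
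from extra assumptions, such as weak sequential continuity \cite{LY} or a growth
condition along the iterates \cite{WLY}.

In this paper we pass from monotone mappings to continuous quasimonotone ones, still
without assuming that the sequence converges. Our main result is Theorem \ref{main}. It
establishes the criterion for all sequences that satisfy a Fej\'er-type inequality common
to the standard methods. It needs only a local form of weak sharpness, and this form is
also necessary. Some restriction on the sequence is unavoidable (Example \ref{fade}), but
for uniformly continuous mappings arbitrary sequences obey a normalized version of the
criterion (Theorem \ref{arb}). We also remove the monotonicity assumption from the
characterization of weak sharpness in \cite[Theorem 3.1]{AAN}. We then apply the main
result to three methods. In particular, the gradient projection method with a small
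constant step terminates for every Lipschitz quasimonotone problem with a modulus of weak
sharpness, whereas \cite[Theorem 4.9]{AAN} requires both monotonicity and strong
pseudomonotonicity.

\section{Preliminaries}

Throughout, $X$ is a nonempty closed convex subset of a real Hilbert space $H$, and
$F:X\to H$ is \emph{continuous} in the norm topology. For a closed convex set $C$ we write
$P_C$ for the metric projection, and $T_C(x)$ and $N_C(x)$ for the tangent and normal
cones. The polar of a cone $K$ is $K^\circ$. The variational inequality problem (VIP) asks
for a point of
\[
X^*:=\{q\in X:\ \ip{F(q)}{x-q}\ge0\ \text{ for all }x\in X\}.
\]
This set is closed. As in \cite[Theorem 3.2]{AAN}, we assume throughout that it is
\emph{nonempty and convex}. We put
\[
\pi(x):=P_{X^*}(x),\qquad d(x):=\|x-\pi(x)\|,\qquad r(x):=\|P_{T_X(x)}(-F(x))\|.
\]
The \emph{projected residual} $r(x)$, defined for $x\in X$, equals
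$\max\{\ip{-F(x)}{v}:v\in T_X(x),\ \|v\|\le1\}$; see \cite[Lemma 4.1]{AAN}. Hence it is the
least nonnegative number such that
\begin{equation}\label{res}
\ip{F(x)}{x-z}\le r(x)\|x-z\|\quad\text{for all }z\in X.
\end{equation}
In particular $r$ vanishes exactly on $X^*$. Moreover, if $x_n\to x$ and $r(x_n)\to0$, then
$x\in X^*$.

\begin{Definition}
We call $F$
\begin{itemize}
\item[(a)] \emph{monotone} if $\ip{F(y)-F(x)}{y-x}\ge0$;
\item[(b)] \emph{pseudomonotone} if $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$;
\item[(c)] \emph{quasimonotone} if $\ip{F(x)}{y-x}>0$ implies $\ip{F(y)}{y-x}\ge0$,
\end{itemize}
in each case for all $x,y\in X$.
\end{Definition}

Clearly (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Under (b), convexity of $X^*$ is
automatic. We shall use two elementary lemmas.

\begin{Lemma}\label{proj}
Let $u,v\in H$, $\gamma>0$ and $y=P_X(u-\gamma v)$. Then
\begin{itemize}
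\item[(a)] $\|y-z\|^2\le\|u-z\|^2-\|u-y\|^2-2\gamma\ip{v}{y-z}$ for all $z\in X$, and in
particular $\gamma\ip{v}{u-y}\ge\|u-y\|^2$ if $u\in X$;
\item[(b)] $r(y)\le\|u-y\|/\gamma+\|F(y)-v\|$;
\item[(c)] if $y\notin X^*$, then $d(y)\le d(u)-\gamma\ip{v}{y-\pi(y)}/d(y)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The projection satisfies $\gamma\ip{v}{y-z}\le\ip{u-y}{y-z}$ for $z\in X$. This is (a),
and together with the description \eqref{res} of $r$ it gives (b). For (c), take
$z=\pi(y)$ and put $\nu=(y-\pi(y))/d(y)$. Since $\ip{\pi(u)-\pi(y)}{\nu}\le0$,
\[
\gamma\ip{v}{\nu}\le\ip{u-y}{\nu}\le\ip{u-\pi(u)}{\nu}-d(y)\le d(u)-d(y).\qedhere
\]
\end{proof}

\begin{Lemma}[{see \cite[Chapter 5]{BC}}]\label{seq}
Let $a_n,b_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and
$a_{n+1}\le(1+\varepsilon_n)a_n-b_n+\varepsilon_n$. Then $\{a_n\}$ converges and
$\sum b_n<\infty$.
\end{Lemma}

\section{Weak Sharp Solutions}

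In the terminology of \cite{MZ}, $X^*$ is \emph{weakly sharp} if
\begin{equation}\label{WS}
-F(q)\in\operatorname{int}\bigcap_{p\in X^*}\big[T_X(p)\cap N_{X^*}(p)\big]^\circ
\quad\text{for all }q\in X^*.
\end{equation}
We say that $X^*$ \emph{has modulus} $\alpha>0$ if
\begin{equation}\label{mod}
\ip{F(\pi(x))}{x-\pi(x)}\ge\alpha\,d(x)\quad\text{for all }x\in X.
\end{equation}
The modulus in \cite{AAN} is a number $\alpha$ such that $\ip{F(p)}{v}\ge\alpha\|v\|$ for
all $p\in X^*$ and $v\in T_X(p)\cap N_{X^*}(p)$. Such a number satisfies \eqref{mod},
because $x-\pi(x)$ lies in this cone for $p=\pi(x)$. We mostly work with a weaker property.

\begin{Definition}\label{locdef}
The set $X^*$ is \emph{locally weakly sharp} if for every $q\in X^*$ there are
$\alpha_q,\rho_q>0$ such that $\ip{F(\pi(x))}{x-\pi(x)}\ge\alpha_q d(x)$ for all $x\in X$
with $\|\pi(x)-q\|<\rho_q$.
\end{Definition}

For such $x$ and every $v\in H$ we then have
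\begin{equation}\label{loc}
\ip{v}{x-\pi(x)}\ge\big(\alpha_q-\|v-F(\pi(x))\|\big)\,d(x).
\end{equation}
Clearly \eqref{mod} implies local weak sharpness. So does \eqref{WS}: for each $q$ it gives
$\beta>0$ with $\ip{F(q)}{x-\pi(x)}\ge2\beta d(x)$ on $X$, and
$\|F(\pi(x))-F(q)\|\le\beta$ when $\pi(x)$ is near $q$.

The mapping $F$ need not be constant on $X^*$. The next lemma compares its values there.

\begin{Lemma}\label{cmp}
Let $q\in X^*$.
\begin{itemize}
\item[(a)] $\ip{F(q)}{p-q}=0$ for all $p\in X^*$.
\item[(b)] If $X^*$ is locally weakly sharp, then for all $x\in X$
\[
\|F(\pi(x))\|\,\ip{F(q)}{x-q}\ge\alpha_q\ip{F(\pi(x))}{x-\pi(x)}.
\]
In particular $\ip{F(q)}{x-q}>0$ for $x\in X\setminus X^*$.
\item[(c)] If in addition $F$ is quasimonotone, then $\ip{F(x)}{x-q}\ge0$ for all $x\in X$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Each point $m$ strictly between $p$ and $q$ is a solution. Testing with $p$ and $q$
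gives $\ip{F(m)}{p-q}=0$. Now let $m\to q$.

(b) Put $p=\pi(x)$ and $x_t=q+t(x-q)$. As $t\downarrow0$ we have $\pi(x_t)\to q$. By (a)
and \eqref{loc},
\begin{align*}
t\ip{F(q)}{x-q}&=\ip{F(q)}{x_t-\pi(x_t)}\ge(\alpha_q-o(1))\,d(x_t),\\
t\ip{F(p)}{x-p}&=\ip{F(p)}{x_t-\pi(x_t)}\le\|F(p)\|\,d(x_t).
\end{align*}
Combine these, divide by $t$ and let $t\downarrow0$. The last assertion follows from
$\ip{F(p)}{x-p}\ge\alpha_pd(x)$.

(c) Use (a) if $x\in X^*$. Otherwise use (b) and quasimonotonicity.
\end{proof}

The following characterizations involve no monotonicity.

\begin{Theorem}\label{char}
\begin{itemize}
\item[(a)] $X^*$ is locally weakly sharp if and only if every $q\in X^*$ has a
neighbourhood $U$ such that $r$ is bounded away from zero on $U\cap(X\setminus X^*)$.
\item[(b)] If $F(X^*)$ is compact, then \eqref{WS} holds if and only if \eqref{mod} holds
for some $\alpha>0$.
\end{itemize}
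\end{Theorem}

\begin{proof}
(a) If $X^*$ is locally weakly sharp, then \eqref{res} and \eqref{loc} give
$r(x)\ge\alpha_q-\|F(x)-F(\pi(x))\|\ge\alpha_q/2$ for $x\in X\setminus X^*$ near $q$.

Conversely, choose $\beta>0$ and an open ball $U$ centred at $q$ such that $r\ge4\beta$ on
$U\cap(X\setminus X^*)$ and $\|F(\cdot)-F(q)\|\le\beta$ on $U\cap X$. For
$x\in U\cap(X\setminus X^*)$ put
\[
\gamma=d(x)/(3\beta),\qquad y=P_X(x-\gamma F(q)).
\]
Since $q=P_X(q-\gamma F(q))=\pi(q)$, both $y$ and $\pi(x)$ lie in $U$. We claim that
$\|x-y\|\ge d(x)$. This is clear if $y\in X^*$. Otherwise Lemma \ref{proj}(b) gives
$4\beta\le\|x-y\|/\gamma+\beta$, which is the claim. By Lemmas \ref{cmp}(a) and
\ref{proj}(a),
\[
\ip{F(q)}{x-\pi(x)}=\ip{F(q)}{x-q}\ge\ip{F(q)}{x-y}\ge d(x)^2/\gamma=3\beta d(x).
\]
Hence $\ip{F(\pi(x))}{x-\pi(x)}\ge2\beta d(x)$ for all $x\in U\cap X$. If we only know that
$\pi(x)\in U$, we apply this to $\pi(x)+t(x-\pi(x))$ for small $t>0$. That point has the
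same projection as $x$, so division by $t$ gives the inequality for $x$.

(b) Assume \eqref{WS}. The compact set $-F(X^*)$ lies in the open set in \eqref{WS}, and
hence so does its closed $\alpha$-neighbourhood for some $\alpha>0$. This gives \eqref{mod}.

Conversely, assume \eqref{mod}. Let $M>0$ bound $\|F\|$ on $X^*$ and put
$\beta=\alpha^2/M$. Let $p,q\in X^*$, and let $v\in T_X(p)\cap N_{X^*}(p)$ be a unit vector.
By Lemma \ref{cmp}(a),(b), for all $x\in X$,
\[
\ip{F(q)}{x-p}=\ip{F(q)}{x-q}\ge\beta d(x)\ge\beta\ip{v}{x-\pi(x)}\ge\beta\ip{v}{x-p}.
\]
Thus $\ip{F(q)-\beta v}{\cdot}$ is nonnegative on $T_X(p)$, and so $\ip{F(q)}{v}\ge\beta$.
It follows that the ball of radius $\beta$ about $-F(q)$ lies in each of the polar cones in
\eqref{WS}.
\end{proof}

\begin{Remark}
Part (b) contains \cite[Theorem 3.1]{AAN}, where $F$ is pseudomonotone$^+$ and therefore
constant on the convex set $X^*$. Compactness cannot simply be omitted. Take
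\[
X=\{(s,t,u)\in\R^3:\ s\ge0,\ t>0,\ tu\ge1\},\qquad F(s,t,u)=(t,-s,0).
\]
Then $F$ is monotone, $X^*=X\cap\{s=0\}$, and each cone $T_X(p)\cap N_{X^*}(p)$ is the
nonnegative $s$-axis. So \eqref{WS} holds, but \eqref{mod} does not. The points
$x_n=(1/n,1/n,n)$ are not solutions, although $r(x_n)\le\|F(x_n)\|\to0$. Thus weak sharpness
in \cite[Theorem 4.2]{AAN} has to be read as the existence of a modulus, which is what its
proof uses. Theorem \ref{main} below is valid under either reading.
\end{Remark}

For monotone $F$, \eqref{mod} gives the error bound $\ip{F(x)}{x-\pi(x)}\ge\alpha d(x)$ of
\cite[Theorem 3.2(a)]{AAN}. Here is its quasimonotone counterpart.

\begin{Theorem}\label{eb}
Let $F$ be quasimonotone and let $X^*$ have modulus $\alpha$. Suppose that
$\|F(u)-F(v)\|\le\eta+L\|u-v\|$ on $X$, where $0\le\eta<\alpha$ and $L>0$. Let $x,z\in X$,
let $R>0$ satisfy $R\ge\max\{d(x),\|z-x\|\}$, and let $0\le A\le\ip{F(x)}{z-x}$. Then
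\[
\ip{F(x)}{x-\pi(x)}\ge(\alpha-\eta)\,d(x)\,\frac{A}{A+2\eta R+3LR^2}.
\]
\end{Theorem}

\begin{proof}
Put $p=\pi(x)$ and $g=\ip{F(x)}{x-p}$. By Lemma \ref{cmp}(c), $g\ge0$. The right side is
nondecreasing in $A$, so we may assume $A=\ip{F(x)}{z-x}>0$. For $y_t=p+t(z-p)$ we have
\[
x-y_t=(1-t)(x-p)-t(z-x),\qquad \ip{F(x)}{y_t-x}=tA-(1-t)g.
\]
Let $\tau=g/(g+A)\in[0,1)$ and $y=y_\tau$. For $\tau<t\le1$, quasimonotonicity gives
$\ip{F(y_t)}{x-y_t}\le0$. Letting $t\downarrow\tau$ we get $\ip{F(y)}{x-y}\le0$. Now
$\|y-p\|\le2\tau R$ and $\|x-y\|\le(1-\tau)d(x)+\tau R\le R$, so
\[
\ip{F(p)}{x-y}\le\|F(p)-F(y)\|\,\|x-y\|\le(1-\tau)\eta\,d(x)+\tau(\eta R+2LR^2).
\]
On the other hand $\ip{F(p)}{z-x}\le A+(\eta+LR)R$, so \eqref{mod} gives
\[
\ip{F(p)}{x-y}\ge(1-\tau)\alpha\,d(x)-\tau(A+\eta R+LR^2).
\]
Hence $(1-\tau)(\alpha-\eta)d(x)\le\tau(A+2\eta R+3LR^2)$. Multiplying by $g+A$ completes the
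proof.
\end{proof}

\section{Finite Termination Property}

We say that a sequence $\{x_n\}$ in $X$ \emph{terminates} if $x_n\in X^*$ for all large $n$.
We first prove two abstract results about the criterion
\begin{equation}\label{crit}
\{x_n\}\text{ terminates}\quad\Longleftrightarrow\quad P_{T_X(x_n)}(-F(x_n))\to0,
\end{equation}
and then turn to particular methods. The implication from left to right is trivial.

\begin{Definition}
A sequence $\{x_n\}$ in $X$ is \emph{admissible} if there are a \emph{companion} sequence
$\{u_n\}$ in $H$ with $\|u_n-x_n\|\to0$ and summable numbers $\varepsilon_n\ge0$ such that
\begin{equation}\label{adm}
\|u_{n+1}-z\|^2\le(1+\varepsilon_n)\|u_n-z\|^2+\varepsilon_n
\end{equation}
whenever $z\in X$ and $\ip{F(x_n)}{x_n-z}\ge0$.
\end{Definition}

This is a quasi-Fej\'er inequality in the sense of \cite{Co}, relative to the part of $X$
cut out by $F(x_n)$. For the usual methods it follows from Lemmas \ref{proj} and \ref{seq},
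as we shall see. Every strongly convergent sequence in $X$ is admissible, with its limit as
a constant companion.

\begin{Theorem}\label{main}
Let $F$ be continuous and quasimonotone, and let $X^*$ be nonempty and convex. The following
are equivalent:
\begin{itemize}
\item[(i)] $X^*$ is locally weakly sharp;
\item[(ii)] criterion \eqref{crit} holds for every admissible sequence.
\end{itemize}
If they hold, then every admissible sequence converges strongly.
\end{Theorem}

\begin{proof}
If (i) fails, Theorem \ref{char}(a) provides a convergent sequence in $X\setminus X^*$ along
which $r$ tends to zero. This sequence is admissible, so (ii) fails.

Assume (i), and let $\{x_n\}$ be admissible with companion $\{u_n\}$.

\emph{Step 1: the projections onto $X^*$ converge.} Put
\[
Z_n=\{z\in X:\ \ip{F(x_j)}{x_j-z}\ge0\ \text{ for all }j\ge n\}.
\]
By Lemma \ref{cmp}(c), $X^*\subset Z_n$ for all $n$. By \eqref{adm} and Lemma \ref{seq},
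$\|u_n-p\|$ converges for every $p\in X^*$. Hence all the points $u_n$, $x_n$ and $\pi(u_n)$
lie in a closed ball $B$, of diameter $K$ say. Put
$\tau_n=(K^2+1)\sum_{j\ge n}\varepsilon_j$, so that $\tau_n\to0$. Summing \eqref{adm} gives
\begin{equation}\label{tail}
\|u_m-z\|^2\le\|u_n-z\|^2+\tau_n\qquad(m\ge n,\ z\in Z_n\cap B).
\end{equation}
With $z=\pi(u_n)$ we obtain
\[
d(u_m)^2+\|\pi(u_m)-\pi(u_n)\|^2\le\|u_m-\pi(u_n)\|^2\le d(u_n)^2+\tau_n\qquad(m\ge n).
\]
Therefore $\limsup d(u_m)\le\liminf d(u_n)$, so $d(u_n)$ has a limit $\delta$. The same
inequality then shows that $\{\pi(u_n)\}$ is a Cauchy sequence. Let $q\in X^*\cap B$ be its
limit. Since $\|u_n-x_n\|\to0$, also $\pi(x_n)\to q$ and $d(x_n)\to\delta$.

\emph{Step 2: the sequence converges.} If $\delta=0$, then $x_n\to q$. Let $\delta>0$. By
Lemma \ref{cmp}(a) and \eqref{loc}, there is $N$ such that
\[
\ip{F(q)}{x_j-q}=\ip{F(q)}{x_j-\pi(x_j)}\ge\alpha_q\delta/2\qquad(j\ge N).
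\]
For $z\in X\cap B$ and $j\ge N$ it follows that
\[
\ip{F(z)}{x_j-z}\ge\alpha_q\delta/2-\|F(q)\|\,\|z-q\|-K\|F(z)-F(q)\|.
\]
By continuity at $q$, there is $\lambda\in(0,1)$ such that the right side is positive
whenever $\|z-q\|\le\lambda K$. By quasimonotonicity, all these $z$ belong to $Z_N$. In
particular,
\[
z_n:=(1-\lambda)q+\lambda x_n\in Z_N\cap B\subset Z_n\cap B\qquad(n\ge N).
\]
Take $z=z_n$ in \eqref{tail} and apply, for $u=u_m$ and $u=u_n$, the identity
\[
\|u-z_n\|^2=(1-\lambda)\|u-q\|^2+\lambda\|u-x_n\|^2-\lambda(1-\lambda)\|x_n-q\|^2 .
\]
For $m\ge n\ge N$ this yields
\[
\lambda\|u_m-x_n\|^2\le\lambda\|u_n-x_n\|^2
+(1-\lambda)\big(\|u_n-q\|^2-\|u_m-q\|^2\big)+\tau_n.
\]
Since $\|u_n-q\|$ converges, the right side tends to zero as $n\to\infty$, uniformly in
$m\ge n$. Thus $\{x_n\}$ is a Cauchy sequence.

\emph{Step 3: termination.} Suppose that $r(x_n)\to0$. Then the limit of $\{x_n\}$ is a
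solution. Theorem \ref{char}(a), applied at this limit, shows that only finitely many $x_n$
lie outside $X^*$.
\end{proof}

\begin{Remark}
Strong convergence is a hypothesis in \cite{MZ,XZ,ZW} and a conclusion in Theorem
\ref{main}. Step 3 is in essence their argument, and Step 1 is standard for quasi-Fej\'er
sequences \cite{Co}. The new part is Step 2, which has three antecedents. Combining a strict
inequality with continuity is a usual device for quasimonotone mappings \cite{AH}. A
sequence that is Fej\'er monotone with respect to a set with an interior point converges
strongly \cite[Chapter 5]{BC}. Here $X$ may have empty interior, even relative to its closed
affine hull, so we use instead a test point that depends on the iterate, as Bruck \cite{Br}
did for even convex functions.
\end{Remark}

Unlike in the monotone case, \eqref{crit} can fail for a general sequence.

\begin{Example}\label{fade}
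Let $X=\{(u,t)\in\ell^2\times\R:\ \|u\|\le t\le1\}$ and $F(u,t)=(0,\varphi(u))$, where
$\varphi(u)=1-\|u\|^2+\sum_k u_k^2/k$. The function $\varphi$ is positive and Lipschitz on
the unit ball. So $F$ is pseudomonotone and Lipschitz, and $X^*=\{0\}$ has modulus
$1/\sqrt2$. If $\{b_n\}$ is the standard basis of $\ell^2$, then $x_n=(b_n,1)$ is never a
solution, although $r(x_n)\le1/n$.
\end{Example}

In this example $F$ itself fades along the sequence. The next theorem shows that this is the
only obstruction. We measure the size of $F(x)$ along $X$ by
\[
s(x):=\sup_{z\in X,\ \|z-x\|\le1}\ip{F(x)}{z-x},\qquad
\sigma(x):=\min\Big\{1,\frac{s(x)}{(1+d(x))^2}\Big\}.
\]

\begin{Theorem}\label{arb}
Let $F$ be quasimonotone and uniformly continuous, and let $X^*$ have modulus $\alpha$.
\begin{itemize}
\item[(a)] There is $c>0$ such that $r\ge c\,\sigma$ on $X\setminus X^*$. Consequently, an
arbitrary sequence $\{x_n\}$ in $X$ terminates if and only if $r(x_n)\le t_n\sigma(x_n)$ for
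all large $n$, with some numbers $t_n\downarrow0$.
\item[(b)] Let $\{x_n\}$ be a bounded sequence in $X$. Then \eqref{crit} holds if $F$ is
sequentially weak-to-weak continuous. It also holds if $X$ has an interior point and
$\liminf\|F(x_n)\|>0$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Subdividing segments in $X$, we find $L>0$ with
$\|F(u)-F(v)\|\le\alpha/2+L\|u-v\|$ on $X$. For $x\in X\setminus X^*$ apply Theorem \ref{eb}
with $\eta=\alpha/2$ and $R=1+d(x)$, and take the supremum over $z\in X$ with
$\|z-x\|\le1$. Together with \eqref{res} this gives
\[
r(x)\ge\frac{\alpha}{2}\cdot\frac{s(x)}{s(x)+(\alpha+3L)R^2}
\ge\frac{\alpha}{2(1+\alpha+3L)}\,\sigma(x)=:c\,\sigma(x).
\]
If $x_n\notin X^*$ and $r(x_n)\le t_n\sigma(x_n)$, then $0<r(x_n)\le t_nr(x_n)/c$. This is
possible for finitely many $n$ only. The converse is trivial.

(b) Suppose that $r(x_n)\to0$ and, after passing to a subsequence, that no $x_n$ is a
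solution. By (a), $s(x_n)\to0$. For $z\in X$, convexity of $X$ and \eqref{res} give
\[
-r(x_n)\|z-x_n\|\le\ip{F(x_n)}{z-x_n}\le s(x_n)\max\{1,\|z-x_n\|\}.
\]
So $\ip{F(x_n)}{z-z'}\to0$, uniformly for $z,z'$ in bounded subsets of $X$. If $X$ contains a
ball, then $\|F(x_n)\|\to0$, contrary to the hypothesis in that case. If $F$ is sequentially
weak-to-weak continuous, the weak limit $q$ of a subsequence satisfies $\ip{F(q)}{z-q}=0$ for
all $z\in X$. Then $q\in X^*$, and the choice $z=x_1$ contradicts Lemma \ref{cmp}(b).
\end{proof}

The following lemma lets us apply Theorem \ref{main} without a lower bound on the steps.

\begin{Lemma}\label{fin}
Let $X^*$ be locally weakly sharp. Let $x_{n+1}=P_X(x_n-\gamma_nv_n)$ with $\gamma_n>0$, and
suppose that $x_n\to q$ and $v_n\to F(q)$ strongly.
\begin{itemize}
\item[(a)] If $q\in X^*$, then $d(x_{n+1})\le\max\{0,\,d(x_n)-\gamma_n\alpha_q/2\}$ for
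large $n$.
\item[(b)] If $\sum\gamma_n=\infty$, then $\{x_n\}$ terminates.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (a) follows from Lemma \ref{proj}(c) and \eqref{loc}, because $\pi(x_{n+1})\to q$. For
(b), suppose that $\ip{F(q)}{q-z}=c>0$ for some $z\in X$. Lemma \ref{proj}(a) then gives
$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\gamma_n$ for large $n$, which is impossible. So $q\in X^*$,
and (a) gives the conclusion.
\end{proof}

\subsection{Proximal Point Method}

We write Rockafellar's method \cite{Ro} in the form used in \cite{AAN}:
\begin{equation}\label{ppa}
x_{n+1}=P_X\big(x_n-\gamma_nF(x_{n+1})+e_n\big),\qquad\gamma_n>0.
\end{equation}
Our result concerns any sequence satisfying \eqref{ppa}. Such a sequence exists, for example,
if $F$ is $L$-Lipschitz and $\gamma_nL<1$, by the contraction principle.

\begin{Theorem}\label{ppath}
Let $F$ be quasimonotone and let $X^*$ be locally weakly sharp. If $\sum\gamma_n=\infty$,
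$\sum\|e_n\|<\infty$ and $\|e_n\|/\gamma_n\to0$, then every sequence satisfying \eqref{ppa}
terminates.
\end{Theorem}

\begin{proof}
Put $\varepsilon_n=\|e_n\|+\|e_n\|^2$. Lemma \ref{proj}(a) with $u=x_n+e_n$ gives, for
$z\in X$,
\begin{align*}
\|x_{n+1}-z\|^2\le{}&(1+\varepsilon_n)\|x_n-z\|^2+\varepsilon_n-\|x_n+e_n-x_{n+1}\|^2\\
&-2\gamma_n\ip{F(x_{n+1})}{x_{n+1}-z}.
\end{align*}
Taking $z\in X^*$ and using Lemmas \ref{cmp}(c) and \ref{seq}, we get $\|x_n-x_{n+1}\|\to0$.
So $\{x_{n+1}\}$ is admissible with companion $\{x_n\}$, and it converges by Theorem
\ref{main}. Now apply Lemma \ref{fin}(b) with $v_n=F(x_{n+1})-e_n/\gamma_n$.
\end{proof}

\begin{Remark}
For the exact method the only condition left on the parameters is $\sum\gamma_n=\infty$,
whereas \cite[Theorem 4.6]{AAN} assumes monotonicity and $\inf\gamma_n>0$. For monotone $F$,
\cite[Theorem 4.4]{AAN} allows nonsummable errors, provided that $e_n\to0$ and
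$x_{n+1}-x_n\to0$. That is false for pseudomonotone $F$. In Example \ref{fade}, let
$x_n=(w_n,1)$, where $w_n$ runs with vanishing increments along the quarter circles from $b_1$
to $b_2$, from $b_2$ to $b_3$, and so on. Then \eqref{ppa} holds with $\gamma_n=1$ and
$e_n=x_{n+1}-x_n+F(x_{n+1})\to0$.
\end{Remark}

\subsection{Extragradient Method}

We consider Korpelevich's method \cite{Ko} with a step rule of Khobotov type \cite{Kh}. Fix
$x_1\in X$, $\bar\gamma>0$ and $\theta,\mu\in(0,1)$. Let $\gamma_n$ be the first number
$\gamma$ among $\bar\gamma,\bar\gamma\theta,\bar\gamma\theta^2,\dots$ for which the trial point
$w=P_X(x_n-\gamma F(x_n))$ satisfies $\gamma\|F(x_n)-F(w)\|\le\mu\|x_n-w\|$. Set
\begin{equation}\label{eg}
y_n=P_X(x_n-\gamma_nF(x_n)),\qquad x_{n+1}=P_X(x_n-\gamma_nF(y_n)).
\end{equation}

\begin{Theorem}\label{egth}
Let $F$ be quasimonotone and let $X^*$ be locally weakly sharp. Then the method \eqref{eg} is
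well defined, and $\{x_n\}$ terminates for every $x_1\in X$.
\end{Theorem}

\begin{proof}
By Lemma \ref{proj}(b), a rejected trial point $w$ with step $\gamma$ satisfies
\begin{equation}\label{rej}
\frac{\|x_n-w\|}{\gamma}<\frac{\|F(x_n)-F(w)\|}{\mu},\qquad
r(w)\le\Big(1+\frac1\mu\Big)\|F(x_n)-F(w)\|.
\end{equation}
If all trials at $x_n$ were rejected, the trial points would tend to $x_n$ with residuals
tending to zero, so that $x_n\in X^*$. But then the first trial is accepted. Thus the method
is well defined.

Apply Lemma \ref{proj}(a) to $x_{n+1}$ with test point $z\in X$, and to $y_n$ with test point
$x_{n+1}$. Add the results and use
\[
2\gamma_n\ip{F(x_n)-F(y_n)}{x_{n+1}-y_n}\le\mu^2\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2.
\]
This gives the classical inequality
\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\mu^2)\|x_n-y_n\|^2-2\gamma_n\ip{F(y_n)}{y_n-z}.
\]
Taking $z\in X^*$, we get $\|x_n-y_n\|\to0$. So $\{y_n\}$ is admissible with companion
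$\{x_n\}$, and by Theorem \ref{main} both sequences converge to a point $q$. If
$\sum\gamma_n=\infty$, Lemma \ref{fin}(b) finishes the proof.

Otherwise $\gamma_n\to0$. For large $n$, the trial point $w_n$ with step $\gamma_n/\theta$ was
then rejected. As $\|w_n-x_n\|\le\gamma_n\|F(x_n)\|/\theta$, we have $w_n\to q$. By
\eqref{rej}, $r(w_n)\to0$ and $\|x_n-w_n\|=o(\gamma_n)$. Theorem \ref{main} shows that
$\{w_n\}$ terminates. Hence $q\in X^*$ and $d(x_n)=o(\gamma_n)$, and Lemma \ref{fin}(a) gives
$d(x_{n+1})=0$ for large $n$.
\end{proof}

\subsection{Gradient Projection Method}

Our last application is to the iteration
\begin{equation}\label{gpm}
x_1\in X,\qquad x_{n+1}=P_X(x_n-\gamma_nF(x_n)).
\end{equation}
We begin with the step rule of Alber, Iusem and Solodov \cite{AIS}.

\begin{Theorem}\label{gp1}
Let $F$ be quasimonotone and let $X^*$ be locally weakly sharp. Let
$\gamma_n=\beta_n/\max\{1,\|F(x_n)\|\}$, where $\beta_n>0$, $\sum\beta_n=\infty$ and
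$\sum\beta_n^2<\infty$. Then the sequence \eqref{gpm} terminates.
\end{Theorem}

\begin{proof}
Since $P_X$ is nonexpansive, for $z\in X$ we have
\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma_n\ip{F(x_n)}{x_n-z}+\beta_n^2.
\]
So $\{x_n\}$ is admissible, with itself as companion, and converges by Theorem \ref{main}.
Then $\{F(x_n)\}$ is bounded, so $\sum\gamma_n=\infty$ and Lemma \ref{fin}(b) applies.
\end{proof}

With a constant step, admissibility is not evident. We obtain it from Theorem \ref{eb}, taking
for $z$ an iterate computed about $1/(2\gamma L)$ steps earlier.

\begin{Theorem}\label{gp2}
Let $F$ be quasimonotone and $L$-Lipschitz with $L>0$, and let $X^*$ have modulus $\alpha$. If
$\gamma_n=\gamma>0$ for all $n$ and
\begin{equation}\label{step}
\gamma L^2\,\mathrm{dist}(x_1,X^*)\le\frac{\alpha}{200},
\end{equation}
then the sequence \eqref{gpm} terminates. If $F$ is monotone, a solution is reached after at
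most $\lceil2\,\mathrm{dist}(x_1,X^*)/(\gamma\alpha)\rceil$ steps.
\end{Theorem}

\begin{proof}
Put $h=\gamma L$, $p_n=\pi(x_n)$, $d_n=d(x_n)$ and $\Delta_n=\|x_{n+1}-x_n\|$. The map
$x\mapsto P_X(x-\gamma F(x))$ is $(1+h)$-Lipschitz and fixes every solution. This and Lemma
\ref{proj}(b) give
\begin{equation}\label{lip}
\Delta_{n+1}\le(1+h)\Delta_n,\qquad \gamma\,r(x_{n+1})\le(1+h)\Delta_n,
\end{equation}
and $\|x_{n+1}-q\|\le(1+h)\|x_n-q\|$ for $q\in X^*$.

\emph{Step 1: iterates near $X^*$.} Suppose that $d_n\le\min\{d_1,\alpha/(8L)\}$. We have
$\|p_n-p_{n+1}\|\le\|p_n-x_{n+1}\|\le(1+h)d_n$, so
\[
\|F(x_n)-F(p_{n+1})\|\le L(2+h)d_n\le\alpha/4+\alpha/200\le\alpha/2.
\]
Lemma \ref{proj}(c) and \eqref{mod} give
\begin{equation}\label{drop}
d_{n+1}\le\max\{0,\,d_n-\gamma\alpha/2\}.
\end{equation}
By induction, the sequence terminates.

In Steps 2--4 we assume that it does not terminate. Step 1 with $n=1$ then shows that
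$d_1>\alpha/(8L)$, and hence $d_n>\alpha/(8L)$ for all $n$. So $\delta:=\inf_nd_n$ lies in
$[\alpha/(8L),d_1]$, and
\[
\gamma L^2\delta\le\alpha/200,\qquad h\le1/25.
\]
Steps 2--4 use \eqref{step} only through these two inequalities. Discarding finitely many
terms, we may therefore assume there that $d_1^2\le1.1\,\delta^2$.

\emph{Step 2: two one-step estimates.} By Lemma \ref{proj}(a), for $z\in X$,
\begin{equation}\label{E0}
\|x_{n+1}-z\|^2+\Delta_n^2\le\|x_n-z\|^2-2\gamma\ip{F(x_n)}{x_{n+1}-z}.
\end{equation}
Let $z=q\in X^*$. Since $\ip{F(x_{n+1})}{x_{n+1}-q}\ge0$ by Lemma \ref{cmp}(c),
\[
-2\gamma\ip{F(x_n)}{x_{n+1}-q}\le2h\Delta_n\|x_{n+1}-q\|
\le\tfrac12\Delta_n^2+2h^2(1+h)^2\|x_n-q\|^2.
\]
Hence
\begin{equation}\label{E1}
\|x_{n+1}-q\|^2+\tfrac12\Delta_n^2\le(1+3h^2)\|x_n-q\|^2\qquad(q\in X^*).
\end{equation}
For $n\ge2$, \eqref{res} and \eqref{lip} give
$\gamma\ip{F(x_n)}{x_n-x_{n+1}}\le(1+h)^2\Delta_{n-1}^2\le1.1\,\Delta_{n-1}^2$. So \eqref{E0}
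also yields, for all $z\in X$,
\begin{equation}\label{E2}
\|x_{n+1}-z\|^2+\Delta_n^2\le\|x_n-z\|^2-2\gamma\ip{F(x_n)}{x_n-z}+2.2\,\Delta_{n-1}^2.
\end{equation}

\emph{Step 3: an earlier iterate.} Let $k=\lfloor1/(2h)\rfloor$. Then $0.46\le kh\le0.5$ and
$(1+3h^2)^k\le e^{0.06}\le1.1$. For $n>k$ put $S=\sum_{j=n-k}^{n-1}\Delta_j^2$. Lemma
\ref{proj}(a) and the Lipschitz condition give
$\gamma\ip{F(x_n)}{x_j-x_{j+1}}\ge\Delta_j^2-h\Delta_j\|x_n-x_j\|$. Summing over $j$ and using
the Cauchy--Schwarz inequality, we get
\[
\gamma\ip{F(x_n)}{x_{n-k}-x_n}\ge S-h\!\!\sum_{n-k\le j\le i<n}\!\!\Delta_j\Delta_i
\ge\Big(1-\frac{h(k+1)}2\Big)S\ge0.73\,S.
\]
By \eqref{lip}, $S\ge k(1+h)^{-2k}\Delta_{n-1}^2\ge0.46\,\Delta_{n-1}^2/(eh)$. As
$0.73\cdot0.46/e>1/9$, we conclude that
\begin{equation}\label{E3}
\ip{F(x_n)}{x_{n-k}-x_n}\ge A_n:=\frac{L\Delta_{n-1}^2}{9h^2}\qquad(n>k).
\end{equation}

\emph{Step 4: admissibility.} Put $V_n=d_n^2+\frac12\Delta_{n-1}^2$ for $n\ge2$. By \eqref{E1}
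with $q=p_n$, $V_{n+1}\le(1+3h^2)d_n^2$. So $V_n\le1.21\,\delta^2$ for $2\le n\le k+1$. We
prove by induction that
\begin{equation}\label{E4}
V_{n+1}\le V_n-\tfrac14\Delta_{n-1}^2\qquad(n>k).
\end{equation}
At index $n$, the induction hypothesis gives $d_j\le1.1\,\delta$ for all $j\le n$.

If $\Delta_{n-1}\ge4h\delta$, then
$V_{n+1}\le d_n^2+3.63\,h^2\delta^2\le d_n^2+\frac14\Delta_{n-1}^2$, which is \eqref{E4}.

If $\Delta_{n-1}<4h\delta$, then $A_n\le2L\delta^2$. Applying \eqref{E1} $k$ times with
$q=p_{n-k}$ gives $\|x_n-x_{n-k}\|\le(1+\sqrt{1.1})\,d_{n-k}\le2.3\,\delta$. By \eqref{E3}, we
may use Theorem \ref{eb} with $x=x_n$, $z=x_{n-k}$, $\eta=0$, $A=A_n$ and $R=2.3\,\delta$. Since
$3R^2\le16\delta^2$ and $d_n\ge\delta$,
\[
\gamma\ip{F(x_n)}{x_n-p_n}\ge\frac{\gamma\alpha\delta A_n}{18L\delta^2}
=\frac{\alpha}{162\,\gamma L^2\delta}\,\Delta_{n-1}^2\ge1.1\,\Delta_{n-1}^2.
\]
Now \eqref{E2} with $z=p_n$ gives $V_{n+1}\le d_n^2$, and \eqref{E4} follows again.

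By \eqref{E4}, $\sum\Delta_n^2<\infty$. So \eqref{E2} shows that $\{x_n\}_{n\ge2}$ is
admissible. By Theorem \ref{main} and Lemma \ref{fin}(b) it terminates. This contradiction
proves the first assertion.

\emph{Step 5: the monotone case.} We return to the original indexing. It suffices to prove
\eqref{drop} whenever $d_n\le d_1$. By Step 1 we may assume $d_n>\alpha/(8L)$, so that
$h\le1/25$. Put $a=\gamma\alpha$. By monotonicity, Lemma \ref{cmp}(a), \eqref{mod} and
$\|p_n-p_{n+1}\|\le\Delta_n$,
\begin{align*}
\ip{F(x_n)}{x_{n+1}-p_n}&\ge\ip{F(p_n)}{x_{n+1}-p_{n+1}}-Ld_n\Delta_n\\
&\ge\alpha d_{n+1}-L\Delta_n(d_n+d_{n+1}).
\end{align*}
Insert this in \eqref{E0} with $z=p_n$. As $d_{n+1}\le2d_n$ and $h^2d_n\le a/200$, we obtain
\begin{align*}
d_{n+1}^2+2ad_{n+1}+\tfrac12\Delta_n^2&\le d_n^2+2h^2(d_n+d_{n+1})^2\\
&\le d_n^2+0.03\,a(d_n+d_{n+1}).
\end{align*}
Suppose that \eqref{drop} fails. Then $d_n<d_{n+1}+a/2$, so the right side is less than
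$d_{n+1}^2+1.06\,ad_{n+1}+0.27\,a^2$. Also $d_{n+1}>0$, so $r(x_{n+1})\ge\alpha$ by
monotonicity, \eqref{res} and \eqref{mod}. By \eqref{lip},
$\frac12\Delta_n^2\ge\frac12a^2/(1+h)^2\ge0.46\,a^2$. This is a contradiction.
\end{proof}

\begin{Remark}
Finite termination of \eqref{gpm} was proved in \cite{MX14} for inverse strongly monotone
mappings, and in \cite[Theorem 4.9]{AAN} for mappings that are both monotone and strongly
pseudomonotone, in each case with steps adapted to these stronger hypotheses. Theorem \ref{gp2}
needs none of them. The following examples show in what sense it is best possible. Here $J$ is
the rotation of $\R^2$ by a right angle.

(a) \emph{The constant $1/200$ cannot be replaced by any number larger than $2$.} For
$0<\omega<\pi/2$ let
\[
X=\{(u,t)\in\R^2\times\R:\ t\ge\|u\|\tan\omega\},\qquad F(u,t)=(LJu,\ \alpha/\sin\omega).
\]
Then $F$ is monotone and $L$-Lipschitz, and $X^*=\{0\}$ has modulus $\alpha$. A point
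$(u,t)\notin X$ projects to a boundary point of norm $\max\{0,\|u\|\cos\omega+t\sin\omega\}$.
Put $\kappa=\sqrt{1+\gamma^2L^2}$. If $x_n$ is on the boundary, then so is $x_{n+1}$, and
\[
\|x_{n+1}\|=\max\{0,\ \|x_n\|+(\kappa-1)\|x_n\|\cos^2\omega-\gamma\alpha\}.
\]
The norm therefore stays constant when $x_1$ is a boundary point with
$\gamma L^2\|x_1\|/\alpha=(\kappa+1)/\cos^2\omega$. This ratio tends to $2$ as $\gamma L$ and
$\omega$ tend to zero. We do not know the best constant.

(b) \emph{Quasimonotonicity cannot be weakened to the Minty inequality of Lemma \ref{cmp}(c).}
Take the same cone with $\omega=\pi/4$, and
\[
F(u,t)=\big(Ju,\ \max\{0,1-t\}+t-\|u\|\big).
\]
This mapping is Lipschitz and $\ip{F(x)}{x}\ge0$ on $X$. Since $X$ is a self-dual cone, a
solution satisfies $\ip{F(x)}{x}=0$ and $F(x)\in X$, which forces $x=0$. So $X^*=\{0\}$, with
modulus $1/\sqrt2$. The set $\{\|u\|=t\ge1\}$ is invariant under \eqref{gpm} for all step sizes.
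Hence the conclusions of Theorems \ref{gp1} and \ref{gp2} fail.

(c) \emph{Without monotonicity, the number of steps has no bound in terms of $\alpha$, $L$,
$\gamma$ and $d(x_1)$.} Take $X=[0,\infty)$ and the pseudomonotone mapping
$F(x)=\max\{\alpha-Lx,\varepsilon\}$, where $0<\varepsilon<\alpha$. From $x_1>\alpha/L$ the
method needs at least $(x_1-\alpha/L)/(\gamma\varepsilon)$ steps.
\end{Remark}

\end{document}
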